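# How Well Must a Reward Model Rank? A Sharp Threshold for Learning from Terminal Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reward learning fits a score to comparisons between completed episodes and then improves the policy against that score. The ranking loss of the score is routinely reported, but existing guarantees for the true outcome assume calibration or a correctly specified preference model. We determine what the ranking loss guarantees by itself. For a class of pairwise losses that includes Bradley–Terry, hinge, squared and zero–one loss, we find the exact success probability that a learner can secure from reward models of a given on-policy loss, and give an update that attains it. For Bradley–Terry loss the answer changes at a universal constant $\ell^*$, with $0.602<\ell^*<0.604$ nats. Below $\ell^*$, natural-gradient learning with compatible local credit cannot lower the median return, for any team size or horizon. Above $\ell^*$, no learner that sees only the reward models can guarantee any improvement. Moreover, a team with exactly fitted rewards can fall from almost the best return to almost the worst while its loss never exceeds $\ell^*$ by more than a prescribed amount.

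## 1 Introduction

A team that receives one outcome per episode can rank its episodes, fit a dense reward to the ranking, and give each agent a share of that reward. The IMAP method of Bui, Mai and Nguyen (2025) runs this loop online. Its authors bound the difference between the local updates and the gradient of the *fitted* score. To pass from that score to the true outcome, they assume calibration, which their diagnostic measures with oracle access to the true outcome law. They also report ranking accuracy and Bradley–Terry (BT) loss, but no result connects those measurements to policy improvement.

One obstruction is easy to describe. Suppose episodes are ordered first by success and then by a minor bonus. A model that predicts the bonus perfectly and knows nothing about success still ranks at least three quarters of all pairs correctly. We call such a model *blind*. Its ranking loss is well below chance, yet it gives no help with success.

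We prove that blindness is the only obstruction. Any model with a smaller loss than the best blind model yields a policy improvement. This holds without calibration, realizability or bounded rewards.

Our contributions are:

- **The exact value of a ranking guarantee.** We determine the largest success probability obtainable from reward models with on-policy loss at most $\ell$ (Theorem 2). An asymmetric pairwise advantage attains it, and no adaptive learner does better. The critical levels are 75% accuracy and BT loss $\ell^*\approx0.603$.
- **A calibration-free guarantee for local credit.** We bound the growth of every true-outcome tail probability using only the BT loss and the credit error (Theorem 4). If their sum stays below $\ell^*$, the median return cannot fall.
- **A matching collapse.** For every $\ell>\ell^*$, we construct a cooperative task on which exact fitting and exact local updates lose almost all return while the loss stays below $\ell$ (Theorem 5). Thus the threshold is sharp even without adversarial reward models.

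## 2 Related work

**Guarantees for learned rewards.** Learning rewards from trajectory comparisons was popularized by Christiano et al. (2017). Statistical analyses typically assume that the labels follow a BT model in the fitted class (Zhu et al., 2023). Bui et al. (2025) instead assume calibration of returns or gradients. We use their credit bound and replace calibration by a condition on the loss.

**Reward-model quality.** Optimizing a fixed proxy can reduce the true reward (Gao et al., 2023), and small error on a fixed data distribution need not give small regret (Fluri et al., 2025). Razin et al. (2025) show that accuracy does not determine optimization speed. Shang et al. (2026) classify reward errors by their effect on policy gradient. We allow the model to be refitted at every policy and locate the boundary between sufficient and insufficient loss. We know of no earlier sharp threshold of this kind.

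**Quantiles and boosting.** Ollivier et al. (2017) and Akimoto and Ollivier (2013) prove quantile improvement when selection uses the true objective. Measuring progress by quantiles comes from that work. The closest positive result is Akimoto (2024), which gives sufficient correlation conditions for a surrogate to yield descent in information-geometric optimization. Our query model follows boosting, and its ceiling resembles the noise barrier of Kalai and Servedio (2005). The proofs use the even–odd decomposition of margin losses (Patrini et al., 2016), Pólya's positive-definiteness argument, and the compatible-score view of natural gradients (Kakade, 2001).

## 3 Ranking loss and blind reward models

We identify a policy with the law $\nu$ of its episode $\tau$. The outcome $Y\in\mathbb R$ may be random given $\tau$. Its *rank* $U$ is drawn uniformly between the left and right values of its distribution function at $Y$. Thus $U$ is uniform on $[0,1]$, and ties are broken by a fair coin. Primes denote independent copies, and logarithms are natural.

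A reward model is a measurable score $f(\tau)$. With $\Delta=f-f'$, its on-policy loss is

$$
L_\nu(f)=\mathbb E\,\phi\big(\operatorname{sgn}(U-U')\,\Delta\big).
$$

Tied pairs therefore count with half weight on each label. BT and Thurstone annotators are covered by taking $Y$ to be utility plus independent noise.

A Borel loss $\phi:\mathbb R\to[0,\infty)$ is *admissible* if its penalty for a reversed pair,

$$
D(x)=\phi(-x)-\phi(x),\qquad x\ge0,
$$

is nonnegative and concave. Then $D(0)=0$, and $D$ is nondecreasing and subadditive. Examples are BT loss, with $D(x)=x$, and hinge loss, with $D(x)=x+\min(x,1)$. Section 4.3 lists two more.

Suppose success has probability $s$ and is independent of the bonus. The true order reverses the bonus order exactly when the episode with the larger bonus fails and the other succeeds. This has probability $s(1-s)$. Accordingly, define the *blind loss* $\Lambda$ by

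$$
\Phi(\rho)=\inf_Z\mathbb E\big[\phi(|Z-Z'|)+\rho\,D(|Z-Z'|)\big],
\qquad
\Lambda(s)=\Phi\big(s(1-s)\big).
\tag{1}
$$

The infimum is over real random variables. As an infimum of nondecreasing affine functions, $\Phi$ is nondecreasing and concave. Hence $\Lambda$ is concave, continuous on $(0,1)$ and largest at $1/2$. Also $\Lambda\le\phi(0)$.

## 4 An optimal update from ranked episodes

### 4.1 An asymmetric pairwise advantage

Fix $s\in(0,1)$ with $\Lambda(s)>0$. Put

$$
R=\frac{8\Lambda(s)}{s(1-s)},\qquad d=\min(D,R).
$$

Compare an episode with an independent on-policy episode, weighting predicted wins by $s$ and predicted losses by $1-s$:

$$
A(\tau)=\mathbb E'\Big[s\,d\big((f(\tau)-f')_+\big)-(1-s)\,d\big((f'-f(\tau))_+\big)\Big].
\tag{2}
$$

This advantage uses only the scores. It takes values in an interval of length $R$.

**Theorem 1 (Ranking implies improvement).** *For every admissible loss, task, policy and score, the indicator $S=\mathbf 1\{U>1-s\}$ satisfies*

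$$
\boxed{\operatorname{Cov}(A,S)\ge\tfrac12\big(\Lambda(s)-L_\nu(f)\big).}
$$

Thus a model that beats the blind loss moves probability toward the best fraction $s$ of episodes. Appendix A gives the proof.

### 4.2 What any learner can guarantee

A *learner* knows an initial policy $\nu_0$ and sees the task only through reward models. In each of finitely many rounds, it submits a law $\nu\ll\nu_0$ and receives some $f$ with $L_\nu(f)\le\ell$. It then outputs a law $\nu\ll\nu_0$. It may be adaptive, randomized and computationally unrestricted.

Let $\operatorname{Val}(s_0,\ell)$ be the supremum of the numbers $s_1\in[0,1]$ that some learner guarantees in the following sense. For every task and level $y$ with $\Pr_{\nu_0}(Y\ge y)=s_0$, and for all valid replies, its output has $\Pr(Y\ge y)\ge s_1$ in expectation.

For $\ell<\Lambda(1/2)$, write $s_\ell=\sup\{s<1:\Lambda(s)>\ell\}$.

> **Algorithm 1: Improvement from a ranking guarantee**
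>
> Start from $\nu_0$ and $s_0$, with tolerance $\zeta>0$. While $s_t<s_\ell-\zeta$:
>
> 1. Obtain $f$ with $L_{\nu_t}(f)\le\ell$.
> 2. Compute $R$ and $A$ at $s=s_t$.
> 3. Reweight $\nu_t$ by $1+(A-\mathbb EA)/R$ to obtain $\nu_{t+1}$.
> 4. Set $s_{t+1}=s_t+\frac1{16}s_t(1-s_t)\big(1-\ell/\Lambda(s_t)\big)$.

**Theorem 2 (Exact value of a ranking guarantee).** *For every admissible loss, $0<s_0<1$ and $\ell\ge0$,*

$$
\boxed{\operatorname{Val}(s_0,\ell)=
\begin{cases}
s_\ell,&\ell<\Lambda(s_0),\\
s_0,&\ell>\Lambda(s_0).
\end{cases}}
$$

*In the first case Algorithm 1 guarantees $s_\ell-\zeta$. If $s_\ell<1$, it takes $O(\log(1/\zeta))$ rounds, with a constant depending only on $\phi$, $\ell$ and $s_0$. The upper bounds hold even for deterministic tasks on which some policy always succeeds.*

The theorem gives both a starting requirement and a ceiling. An initial success probability strictly between $1-s_\ell$ and $s_\ell$ can be raised arbitrarily close to $s_\ell$. Outside the corresponding closed interval, no gain can be guaranteed. The interval disappears at $\ell=\Lambda(1/2)$.

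### 4.3 Thresholds for standard losses

| Loss | $\phi(x)$ | $D(x)$ for $x>0$ | $\Phi(\rho)$ for $\rho\le\frac14$ | $\Lambda(1/2)$ |
|---|---|---|---|---|
| Zero–one | $\mathbf 1\{x<0\}+\frac12\mathbf 1\{x=0\}$ | $1$ | $\rho$ | $1/4$ |
| Squared | $(1-x)^2$ | $4x$ | $1-\frac23(1-2\rho)^2$ | $5/6$ |
| Bradley–Terry | $\log(1+e^{-x})$ | $x$ | see below | $\ell^*$ |

For zero–one loss, $s_\ell=\frac12+\sqrt{1/4-\ell}$. Achievability is elementary in this case: keeping the higher-scored of two episodes gives success probability at least $2s-s^2-\ell$. For BT loss, the sizes of the margins also matter.

**Proposition 3 (The Bradley–Terry constant).** *The constant*

$$
\ell^*=\inf_Z\mathbb E\Big[\log\big(1+e^{-|Z-Z'|}\big)+\tfrac14|Z-Z'|\Big]
$$

*satisfies $0.602<\frac56-\frac13\log2\le\ell^*<0.604$. For BT loss and $0<\rho\le1/4$,*

$$
2\ell^*\sqrt\rho\le\Phi(\rho)\le\pi^2\sqrt{\rho/48}.
\tag{3}
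$$

Consequently, for $0<\ell<\ell^*$,

$$
0.49\,\ell^2\le s_\ell(1-s_\ell)\le0.69\,\ell^2.
$$

The best guaranteed failure probability is therefore quadratic in the BT loss. Appendix B proves the proposition and the table entries.

## 5 When local credit improves the true outcome

Decentralized actors cannot carry out an arbitrary reweighting of episodes. We now show that the ordinary local update has the same critical level $\ell^*$ as the unrestricted learner. Throughout this section, $L$ is on-policy BT loss.

**Setting.** Consider a finite $H$-stage Markov game with a fixed initial state. Agents act independently given their observations. Each has a separate softmax policy for every stage and observation, and $\theta$ collects all logits.

Following Bui et al. (2025), fix heads $q_{i,h}(o_i,a_i)$ and $v_{i,h}(o_i)$ with $v_{i,H}=0$. Fix also $\gamma\in[0,1]$ and weights $\alpha_i\ge0$ that sum to one. Let $z_{i,h}$ be the gradient of the log probability of agent $i$'s action at stage $h$. Define

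$$
r_{i,h}=q_{i,h}-\gamma v_{i,h+1},\qquad
\widehat F=\sum_{i,h}\gamma^h\alpha_ir_{i,h},\qquad
g_L=\mathbb E\sum_{i,h}\alpha_iz_{i,h}\sum_{t\ge h}\gamma^tr_{i,t}.
$$

The vector $g_L$ is their full-return local actor vector, from which the critic baseline cancels. Let $\mathcal I$ be the trajectory Fisher matrix. Let $\varepsilon$ be the largest span over states of a compatibility error $e_{i,h}=\mathbb E_{a_i}q_{i,h}-v_{i,h}$. Their Theorem 1 states that $g_L-\nabla\mathbb E\widehat F$ lies in the range of $\mathcal I$ and that

$$
\big\|g_L-\nabla\mathbb E\widehat F\big\|_{\mathcal I^\dagger}\le B:=\frac\varepsilon2\sum_{h=1}^{H-1}\gamma^h.
\tag{4}
$$

The *natural local flow* is $\dot\theta=\mathcal I^\dagger g_L$. The heads may be refitted at each time.

### 5.1 Improvement below the threshold

**Theorem 4 (Calibration-free improvement).** *For every task, policy, integrable score $f$ and $s\in(0,1)$,*

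$$
\operatorname{Cov}\big(f,\mathbf 1\{U>1-s\}\big)\ge\ell^*\sqrt{2\min(s,1-s)}-L(f).
\tag{5}
$$

*Along the natural local flow, every tail probability $s=\Pr(Y\ge y)$ satisfies*

$$
\boxed{\dot s\ge(\ell^*-B)\sqrt{2\min(s,1-s)}-L(\widehat F).}
\tag{6}
$$

Suppose $L(\widehat F)\le\ell$ and $B\le b$ along a continuously differentiable trajectory, with $\ell+b<\ell^*$. Put

$$
q=\tfrac12\big(\ell/(\ell^*-b)\big)^2<\tfrac12.
$$

Every tail probability then increases while it lies in $(q,1-q)$. In particular, a level reached with probability at least $1/2$ retains that property, so the upper median never falls. For outcomes in $[0,1]$, an initial mean of at least $1-\eta$ can never drop below $\frac12-\eta$.

Accuracy cannot replace BT loss in this theorem. Take $f=U$, except that $f=1/\delta$ when $U<\delta<1/2$. Its accuracy is at least $1-2\delta$, but its covariance with $\mathbf 1\{U>1/2\}$ is negative.

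### 5.2 Collapse above the threshold

In a one-stage game, $B=0$ and tabular heads represent all additive scores. The *exact fit* is the additive score that minimizes

$$
L(f)+\lambda\,\mathbb Ef^2
\tag{7}
$$

under the current policy. This is the population, on-policy form of the IMAP reward objective, with our convention for ties.

**Theorem 5 (Collapse with exactly fitted rewards).** *Fix $\ell>\ell^*$. For every sufficiently small $\lambda>0$ and every $\eta>0$, there are a finite one-stage cooperative game with outcomes in $[0,1]$, a full-support initial policy and a time $T$ such that the natural local flow with exact fits satisfies*

$$
\boxed{\mathbb E_0Y\ge1-\eta,\qquad \mathbb E_TY\le\eta,\qquad L(f_t)<\ell\quad(0\le t\le T).}
$$

*At the coefficient $\lambda=0.001$ used by Bui et al., one may take $\ell=0.605$.*

In the construction, one agent keeps raising a minor bonus, which keeps the ranking loss low. Each teammate can add slightly to that bonus at a still smaller cost in success probability. Every such trade receives positive credit, and together the trades remove almost all success. Appendix D gives the proof.

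### 5.3 Reading reported losses

The threshold lies within the range seen in practice. The held-out BT losses of Bui et al. run from $0.517$ to $0.654$. On Hopper, their Q/V model ($0.517$) and direct reward head ($0.634$) fall on opposite sides of $\ell^*$. These values do not certify their runs, because the evaluation pools two policies and the training update differs from the flow above. A loss above $\ell^*$ also need not cause failure on a particular task.

## 6 Conclusion

A ranking loss below the blind loss guarantees that improvement is possible, and a loss above it does not. This comparison determines the best achievable success probability for every admissible pairwise loss. For BT loss, the same constant $\ell^*$ marks the limit of unrestricted learners and the onset of collapse for local credit.

The results concern population losses under one common ordering of episodes. Losses averaged over separately ranked contexts, listwise losses and finite-sample clipped PPO remain open.

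## Appendix A. Proofs for the optimal update

**Proof roadmap.** We first show that capping the reversal penalty leaves the blind loss unchanged. We then expand the loss around independence of score and success. The linear term is the advantage (2), and the quadratic term is nonnegative.

By symmetry of the two episodes,

$$
L_\nu(f)=\mathbb E\phi(|\Delta|)+2\,\mathbb E\big[D(\Delta_+)\mathbf 1\{U<U'\}\big].
\tag{8}
$$

### A.1 Capping the penalty

**Lemma 6.** *With $\rho=s(1-s)$, every real random variable $Z$ satisfies*

$$
\mathbb E\big[\phi(|Z-Z'|)+\rho\,d(|Z-Z'|)\big]\ge\Lambda(s).
$$

*Proof.* The function $D(|z-z'|)$ is a pseudometric. If $D(|Z-Z'|)>R/4$ with probability at least $1/2$, the left side is at least $\rho R/8=\Lambda(s)$.

Otherwise some closed ball $C$ of radius $R/4$ has probability at least $1/2$. Let $M$ be the concentric closed ball of radius $R/2$, and write its probability as $1-\beta$.

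On $M\times M$ we have $d=D$. Applying (1) to $Z$ conditioned on $M$ shows that these pairs contribute at least $(1-\beta)^2\Lambda(s)$.

Pairs with one point in $C$ and the other outside $M$ have probability at least $\beta$. They satisfy $d\ge R/4$, so they contribute at least $\beta\rho R/4=2\beta\Lambda(s)$. The two contributions sum to at least $\Lambda(s)$. ∎

### A.2 Proof of Theorem 1

Put $\bar S=S-s$. We have $\mathbf 1\{U<U'\}\ge(1-S)S'$ and

$$
(1-S)S'=s(1-s)+(1-s)\bar S'-s\bar S-\bar S\bar S'.
$$

Insert this into (8), use $D\ge d$, and exchange the two episodes in the term containing only $\bar S'$. This gives

$$
L_\nu(f)\ge\mathbb E\big[\phi(|\Delta|)+s(1-s)d(|\Delta|)\big]-2\operatorname{Cov}(A,S)-\mathbb E\big[d(|\Delta|)\bar S\bar S'\big].
$$

By Lemma 6, it remains to show that the last expectation is nonpositive.

Since $d$ is bounded and concave, there is a nonnegative measure $m$ on $(0,\infty)$, namely $-d''$, such that

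$$
d(\infty)-d(x)=d(0+)\mathbf 1\{x=0\}+\int(r-x)_+\,m(dr).
$$

Each kernel on the right contributes a nonnegative amount:

$$
\mathbb E\big[\mathbf 1\{\Delta=0\}\bar S\bar S'\big]=\sum_z\big(\mathbb E[\bar S\,\mathbf 1\{f=z\}]\big)^2,
$$

$$
\mathbb E\big[(r-|\Delta|)_+\bar S\bar S'\big]=\int\big(\mathbb E[\bar S\,\mathbf 1\{t\le f\le t+r\}]\big)^2dt.
$$

The constant $d(\infty)$ contributes zero because $\mathbb E\bar S=0$. Hence $\mathbb E[d(|\Delta|)\bar S\bar S']\le0$. ∎

### A.3 Achievability in Theorem 2

Returning $\nu_0$ always guarantees $s_0$. Suppose $\ell<\Lambda(s_0)$. We show by induction that $\Pr_{\nu_t}(Y\ge y)\ge s_t$.

The weight $1+(A-\mathbb EA)/R$ is nonnegative and has mean one. By the induction hypothesis, $S=\mathbf 1\{U>1-s_t\}\le\mathbf 1\{Y\ge y\}$ almost surely. Theorem 1 gives

$$
\Pr_{\nu_{t+1}}(Y\ge y)\ge s_t+\frac{\operatorname{Cov}(A,S)}R\ge s_t+\frac{\Lambda(s_t)-\ell}{2R}=s_{t+1}.
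$$

For $s_0\le s<s_\ell$, concavity gives

$$
\Lambda(s)-\ell\ge\big(\Lambda(s_0)-\ell\big)\frac{s_\ell-s}{s_\ell-s_0}.
$$

Since $\Lambda\le\phi(0)$, it follows that $s_{t+1}-s_t\ge c(1-s_t)(s_\ell-s_t)$ for some $c=c(\phi,\ell,s_0)>0$. The algorithm therefore stops. If $s_\ell<1$, the gap $s_\ell-s_t$ decreases geometrically. ∎

### A.4 Optimality in Theorem 2

Let $s_0\le s<1$ and $\Lambda(s)<\ell$. We show that no learner guarantees more than $s$.

This suffices for both cases. If $\Lambda(s_0)<\ell$, take $s=s_0$. If $\Lambda(s_0)>\ell$ and $s_\ell<1$, concavity gives $\Lambda(s)<\ell$ for all $s\in(s_\ell,1)$, and we let $s\downarrow s_\ell$. If $s_\ell=1$, there is nothing to prove.

**Tasks.** Let $\nu_0$ be uniform on $[0,1]$, and put $I=(1-s_0/s,1]$. Divide $I$ into $N$ equal cells. Let $S_N$ indicate the first fraction $s$ of each cell, and set

$$
Y_N(x)=2S_N(x)+x.
$$

Success means $Y_N\ge2$ and has initial probability $s_0$. Conditioning $\nu_0$ on success gives a policy that always succeeds.

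As $N\to\infty$, $S_N$ converges weak-* in $L^\infty$ to $g=s\mathbf 1_I$. Testing first on product functions shows that $(1-S_N(x))S_N(x')$ converges weak-* to $(1-g(x))g(x')$. This limit is at most $s(1-s)$ whenever $x>x'$.

**Replies.** Choose $Z$ for which the expectation in (1), at $\rho=s(1-s)$, is below $\ell$. Let $h$ be its quantile function. For a query $\nu$ with distribution function $F_\nu$, the blind reply is $f_\nu=h\circ F_\nu$. It has the law of $Z$ under $\nu$ and does not depend on $N$. By (8), its loss on task $N$ is

$$
\mathbb E\phi(|Z-Z'|)+2\iint_{x>x'}D\big(f_\nu(x)-f_\nu(x')\big)\,(1-S_N(x))S_N(x')\,d\nu\,d\nu.
$$

Since $\nu$ has a density and $\mathbb ED(|Z-Z'|)<\infty$, this converges to a number below $\ell$.

Use the blind reply whenever it is valid. Otherwise return $h(U)$, whose loss is $\mathbb E\phi(|Z-Z'|)<\ell$. This is a function of $x$ because the outcome law has no atoms.

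**Conclusion.** Fix the learner's random seed and run it on blind replies. It makes finitely many queries, so all these replies are valid for large $N$. Its output $\nu$ is then independent of $N$, and its success probability tends to $\int g\,d\nu\le s$. Bounded convergence over the seed completes the proof. ∎

## Appendix B. Evaluation of the blind loss

Write $Z=h(V)$ with $V$ uniform and $h$ nondecreasing, and put $\Delta=Z-Z'$. For integrable $Z$,

$$
\mathbb E|\Delta|=4\operatorname{Cov}(V,Z).
\tag{9}
$$

For zero–one loss, the objective in (1) is $\frac12\Pr(\Delta=0)+\rho\Pr(\Delta\ne0)$, whose infimum is $\rho$.

For squared loss, it is $1-2(1-2\rho)\mathbb E|\Delta|+2\sigma^2$, where $\sigma^2=\operatorname{Var}Z$. By (9), $\mathbb E|\Delta|\le2\sigma/\sqrt3$, with equality for uniform $Z$. Minimizing over $\sigma$ gives the table entry.

The rest of this appendix proves Proposition 3. Put

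$$
\psi(x)=\log(1+e^{-|x|})=\log\big(2\cosh(x/2)\big)-|x|/2.
$$

Only integrable $Z$ give a finite objective.

**Lower bound on $\ell^*$.** Let $\mathsf H$ be binary entropy. The Gibbs inequality gives $\log(2\cosh y)\ge\mathsf H((1+t)/2)+ty$ for $|t|\le1$. Take $y=\Delta/2$ and $t=V-V'$. By (9), $\mathbb E[t\Delta]/2=\mathbb E|\Delta|/4$, so the linear terms cancel. Since $t$ has density $1-|t|$,

$$
\ell^*\ge\log2-\int_{-1}^1(1-|t|)(1+t)\log(1+t)\,dt=\frac56-\frac13\log2>0.6022.
$$

**Upper bound on $\ell^*$.** For all real $y$,

$$
\log\cosh y\le\frac{y^2}2-\frac{y^4}{12}+\frac{y^6}{45}.
$$

This follows by applying $\log(1+x)\le x-x^2/2+x^3/3$ to each factor in the product expansion of $\cosh$. For $Z$ uniform on $[-a,a]$, we have $\mathbb E|\Delta|^k=2(2a)^k/((k+1)(k+2))$. At $a=1.1$,

$$
\mathbb E\big[\psi(\Delta)+\tfrac14|\Delta|\big]\le\log2+\frac{a^2}{12}-\frac{a^4}{180}+\frac{a^6}{1260}-\frac a6<0.604.
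\tag{10}
$$

**Lower bound in (3).** Expanding $\psi$ in powers of $e^{-|x|}$ gives its Fourier transform. With $y=\pi k$,

$$
\widehat\psi(k)=\sum_{j\ge1}\frac{2(-1)^{j+1}}{j^2+k^2}
=\frac1{k^2}-\frac{\pi}{k\sinh\pi k}
=\pi^2\,\frac{\sum_{j\ge0}y^{2j}/(2j+3)!}{\sum_{j\ge0}y^{2j}/(2j+1)!}.
$$

The last ratio is a weighted mean of the decreasing sequence $1/((2j+2)(2j+3))$. Its weights shift toward larger $j$ as $|y|$ grows. Thus $\widehat\psi$ decreases in $|k|$. It is also positive and integrable, with $\widehat\psi(0)=\pi^2/6$.

For $c\ge1$, Fourier inversion gives

$$
\mathbb E\psi(\Delta/c)=\frac c{2\pi}\int\widehat\psi(ck)\,\big|\mathbb Ee^{ikZ}\big|^2dk\le c\,\mathbb E\psi(\Delta).
$$

Use $Z/c$ in the definition of $\ell^*$, with $c=1/(2\sqrt\rho)$. This gives $\ell^*\le c\,\mathbb E[\psi(\Delta)+\rho|\Delta|]$. Taking the infimum over $Z$ proves the bound.

**Upper bound in (3).** Let $X$ have density $\frac12\cos x$ on $[-\pi/2,\pi/2]$. Then $\mathbb E|X-X'|=\pi/4$. The density of $X-X'$ is at most the integral of the squared density of $X$, which is $\pi/8$. Taking $Z=cX$ gives

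$$
\Phi(\rho)\le\frac{\pi^3}{48c}+\frac{\pi c\rho}4.
$$

Minimizing over $c>0$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

### C.1 The covariance inequality

Let $S=\mathbf 1\{U>1-s\}$, and let $f_j$ have the law of $f$ given $S=j$. For independent draws, write $d_{jk}=\mathbb E|f_j-f_k'|$. Equation (8) gives

$$
\begin{aligned}
L(f)&\ge\mathbb E\psi(\Delta)+2s(1-s)\,\mathbb E(f_0-f_1')_+\\
&=\mathbb E\psi(\Delta)+s(1-s)d_{01}-\operatorname{Cov}(f,S).
\end{aligned}
$$

If $F_j$ is the distribution function of $f_j$, then $2d_{01}-d_{00}-d_{11}=2\int(F_0-F_1)^2\ge0$. With $m=\min(s,1-s)$, this yields

$$
\mathbb E|\Delta|\le(1-m)^2(d_{00}+d_{11})+2m(1-m)d_{01}\le2(1-m)d_{01}.
$$

Combining these inequalities with (3),

$$
L(f)+\operatorname{Cov}(f,S)\ge\mathbb E\big[\psi(\Delta)+\tfrac m2|\Delta|\big]\ge\Phi(m/2)\ge\ell^*\sqrt{2m}.
$$

This is (5).

### C.2 From the fitted score to the local update

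Let $p_\theta$ be the trajectory law. Let $\Pi$ be orthogonal projection in $L^2(p_\theta)$ onto the span of the coordinates of $\nabla\log p_\theta$. Put $f=\dot\theta^\top\nabla\log p_\theta$. Then

$$
\dot s=\operatorname{Cov}\big(f,\mathbf 1\{Y\ge y\}\big).
$$

Since $\Pi\widehat F=(\mathcal I^\dagger\nabla\mathbb E\widehat F)^\top\nabla\log p_\theta$, inequality (4) says that $\|f-\Pi\widehat F\|_2\le B$.

Telescoping the local rewards gives

$$
\widehat F=\sum_i\alpha_iv_{i,0}+\sum_{i,h}\gamma^h\alpha_i\big(q_{i,h}-\mathbb E_{a_i}q_{i,h}\big)+\sum_{i,h}\gamma^h\alpha_ie_{i,h}.
$$

The middle sum lies in the range of $\Pi$, because the actors are tabular. The first sum and the $h=0$ part of the last sum are constant. The remainder lies in an interval of length $2B$, so its standard deviation is at most $B$. Hence $\|\widehat F-\mathbb E\widehat F-\Pi\widehat F\|_2\le B$.

The two errors are orthogonal, so $\|f-(\widehat F-\mathbb E\widehat F)\|_2\le\sqrt2B$. By Cauchy–Schwarz,

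$$
\dot s\ge\operatorname{Cov}\big(\widehat F,\mathbf 1\{Y\ge y\}\big)-B\sqrt{2s(1-s)}.
$$

Almost surely, $\mathbf 1\{Y\ge y\}=\mathbf 1\{U>1-s\}$. Apply (5) and $s(1-s)\le\min(s,1-s)$ to obtain (6). If $s\in\{0,1\}$, then $\dot s=0$ and (6) is immediate. ∎

## Appendix D. Proof of Theorem 5

**Proof roadmap.** One agent's action distribution moves upward while keeping a controlled width. It stays wide enough to explain almost all bonus comparisons. It stays narrow enough that a teammate's unit bonus outweighs, in rank, that teammate's effect on success.

### D.1 The task

The functional defining $\ell^*$ is continuous in $L^1$. We may therefore choose a continuous nondecreasing $h:[0,1]\to\mathbb R$ such that, for all sufficiently small $\lambda\in(0,1/4]$,

$$
\mathbb E\big[\psi(h(V)-h(V'))+\tfrac14|h(V)-h(V')|\big]+\lambda\int_0^1h^2<\ell.
\tag{11}
$$

By (10), $h(u)=1.1(2u-1)$ works for $\lambda=0.001$ and $\ell=0.605$.

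It suffices to prove the theorem with $2\eta$ in place of $\eta$, for $\eta<1/4$. Take $n$ large and put

$$
\delta=n^{-3/4},\qquad K=n^2.
$$

Agent $0$ chooses $v\in\{0,\dots,K\}$. Agents $1,\dots,n$ choose bits $x_i$. Write $N=\sum_ix_i$ and $X=v+N$.

Let $g$ equal $1-\eta$ on $[0,0.6]$, equal $\eta$ on $[0.7,1]$, and be linear in between. It is $10$-Lipschitz. The environment draws $S\sim\operatorname{Bernoulli}(g(N/n))$ and returns

$$
Y=(1-\eta)S+\eta\,\frac X{K+n}.
$$

Outcomes are ordered lexicographically by $(S,X)$.

Initially, agent $0$ has law $\xi_0(v)\propto e^{-\delta v}$ and every bit has probability $p=1/2$. For large $n$, we have $\delta/2\le\xi_0(0)\le\delta$. All estimates below hold for large $n$, uniformly over $0\le t\le n$.

### D.2 The exact fit

Put $W=2U-1$. The objective (7) equals

$$
\mathbb E\log\big(2\cosh(\Delta/2)\big)-\mathbb E[Wf]+\lambda\mathbb Ef^2.
$$

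It is strongly convex, so its additive minimizer is unique and depends smoothly on the policy. By symmetry, the bits keep a common probability $p$, and the fit has the form $f=a(v)+c(N-np)$.

Define $\Theta(z)=\mathbb E\tanh((z-f')/2)+2\lambda z$, so that $2\lambda\le\Theta'\le1$. The first-order condition is

$$
\mathbb E\big[k\,(\Theta(f)-W)\big]=0\quad\text{for every additive }k.
\tag{12}
$$

Taking $k=1$ gives $\mathbb Ef=\mathbb Ea=0$. By Appendix C.2 with $B=0$, the flow satisfies $\frac d{dt}\log p_\theta=f$. Equivalently,

$$
\frac d{dt}\log\xi_t(v)=a_t(v),\qquad \frac d{dt}\log\frac p{1-p}=c_t.
$$

Let $\overline W(j,x)=\mathbb E[W\mid S=j,X=x]$. For $x<z$,

$$
\overline W(j,z)-\overline W(j,x)=\Pr(S'=j,\ x\le X'<z)+\Pr(S'=j,\ x<X'\le z).
$$

Both values of $S'$ have conditional probability at least $\eta$. Hence

$$
\eta\Pr(x\le X'<z)\le\overline W(j,z)-\overline W(j,x)\le2\Pr(X'\ge x).
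\tag{13}
$$

Since $(S,N)$ is independent of $v$, the function $w(v)=\mathbb E[W\mid v]$ is nondecreasing. Testing (12) on the actions of agent $0$ gives $\mathbb E_N\Theta(a(v)+c(N-np))=w(v)$. Thus, for $u\le v$,

$$
w(v)-w(u)\le a(v)-a(u)\le\frac{w(v)-w(u)}{2\lambda}.
\tag{14}
$$

In particular, $a$ is nondecreasing, $|a|\le1/\lambda$ and $a(K)\ge0$.

Finally, put $\kappa=\mathbb E[W\mid x_1=1]-\mathbb E[W\mid x_1=0]$. Testing (12) on the two values of $x_1$ shows that $\kappa$ equals $c$ times a number in $[2\lambda,1]$. Therefore

$$
|c|\le1/\lambda,\qquad c\ge\kappa\ \text{ whenever }\kappa\ge0.
\tag{15}
$$

The velocities are bounded, so the flow exists for all time.

### D.3 Shape of the moving distribution

Define $m_t=\delta^{-1}\int_0^ta_r(K)\,dr$. Then $0\le m_t\le n^{7/4}/\lambda\le K/2$, and

$$
\xi_t(v)=\xi_0(0)\,e^{-\delta(v-m_t)}\exp\Big(-\int_0^t\big(a_r(K)-a_r(v)\big)\,dr\Big).
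\tag{16}
$$

**Upper bounds.** The last factor is at most one. Hence $\xi_t(v)\le\delta e^{-\delta(v-m_t)}$, and for every integer $j$,

$$
\Pr(v\ge j)\le2e^{-\delta(j-m_t)}.
\tag{17}
$$

Monotonicity of $a$ also gives $\xi_t(v+1)\ge e^{-\delta}\xi_t(v)$. If $v\le K-1/\delta$, summing over $v,\dots,v+\lfloor1/\delta\rfloor$ shows that $\xi_t(v)\le e\delta$. Larger $v$ exceed $m_t$ and satisfy $\xi_t(v)\le\delta$. Thus

$$
\max_v\xi_t(v)\le3\delta.
\tag{18}
$$

**Speed.** By $\mathbb Ea=0$, (14), (13) and (17),

$$
\delta\dot m_t=a_t(K)\ge\mathbb E[w(K)-w(v)]\ge\eta\Pr(X\le X'<K)\ge\eta\big(\tfrac12-\Pr(v'\ge K-n)\big)\ge\frac\eta3.
\tag{19}
$$

**Lower bound.** Hoeffding's lemma gives $\mathbb Ee^{\delta(N'-N)}\le e^{\delta^2n/4}\le2$. For a fixed action $v$, (13) and (17) then imply

$$
w(K)-w(v)\le2\Pr(v'\ge v+N-N')\le8e^{-\delta(v-m_t)}.
$$

If $v\ge m_t$, inequalities (14) and (19) yield

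$$
\int_0^t\big(a_r(K)-a_r(v)\big)\,dr\le\frac4\lambda\int_0^te^{-\eta(t-r)/3}\,dr\le\frac{12}{\lambda\eta}.
$$

Substitution in (16) gives

$$
\xi_t(v)\ge c_1\delta\quad\text{for }m_t\le v\le m_t+3/\delta,
\tag{20}
$$

where $c_1=\frac12e^{-3-12/(\lambda\eta)}$ does not depend on $n$.

### D.4 Success collapses

Couple the episodes with $x_1=0$ and $x_1=1$ by using the same other actions and the same environment coin. Their success indicators differ with probability at most $10/n$. Let $N^0=\sum_{i\ge2}x_i$. By (13),

$$
\kappa\ge\eta\Pr(v'=v+N^0-N')-\frac{20}n.
$$

The action $v$ lies in the middle third of the interval in (20) with probability at least $c_1(1-\delta)$. Independently, $|N^0-N'|\le1/\delta$ with probability $1-O(n\delta^2)=1-o(1)$. Given these two events, the required value of $v'$ has probability at least $c_1\delta$. Since $n\delta\to\infty$, (15) gives

$$
c\ge\kappa\ge\tfrac12\eta c_1^2\delta-\frac{20}n\ge\tfrac14\eta c_1^2\delta.
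$$

Thus $p$ increases from $1/2$ to $0.8$ at a time $T=O(n^{3/4})<n$. Concentration of $N/n$ gives

$$
\mathbb E_0Y\ge(1-\eta)^2-o(1)\ge1-2\eta,\qquad
\mathbb E_TY\le(1-\eta)\eta+\eta+o(1)\le2\eta.
$$

### D.5 The loss stays below $\ell$

Let $G_t$ be the distribution function of $v$. Compare the exact fit with the additive score $f^\circ=h(G_t(v))$. Three approximations hold uniformly in $t$:

1. By (18), $G_t(v)$ can be coupled to a uniform variable within distance $3\delta$.
2. Again by (18), $\Pr(|v-v'|\le|N-N'|)=O(\delta\sqrt n)=o(1)$. Outside this event, $X$ and $v$ order the pair identically and strictly.
3. Up to probability $O(n^{-1/2})$, $S$ equals a $\operatorname{Bernoulli}(g(p))$ variable independent of all actions.

Apart from events of probability $o(1)$, the outcome order is therefore the order of $v$, reversed independently with probability $g(p)(1-g(p))\le1/4$. Since $h$ is bounded and uniformly continuous, (8) and (11) give $L(f^\circ)+\lambda\mathbb E(f^\circ)^2<\ell$ for large $n$. By optimality of the exact fit,

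$$
L(f_t)\le L(f_t)+\lambda\mathbb Ef_t^2\le L(f^\circ)+\lambda\mathbb E(f^\circ)^2<\ell
$$

throughout $[0,T]$. ∎
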